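# The sample complexity of verifying explanations of ML performance discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

When a risk model loses accuracy in a new domain, a subset of variables explains the outcome shift if the target risk is a function of those variables and the source risk. The original inference procedure for such explanations bins the source risk and requires it to be learned very quickly. We determine how much data is needed to check an explanation, with no binning and no assumption on the map linking the two risks. Given $n_0$ source and $n_1\le n_0$ target observations of $m$ variables, and Hölder smoothness $\beta\ge1$, the minimax separation rate is

$$n_1^{-2\beta/(4\beta+m)}+n_0^{-\beta^2/(2\beta+m)},$$

up to logarithmic factors in the second term. The rate is the same for every subset that omits at least two variables. Above an explicit smoothness threshold, which is less than two in every dimension, checking an explanation costs no more than detecting that a shift occurred. At $\beta=1$, with equal sample sizes, it costs as much as relearning the risk. For $\beta<1$, no valid test has power above its level, and no valid confidence interval can separate a Shapley attribution from zero.

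## 1. Introduction

A team that sees its ML algorithm deteriorate in a new domain wants to know which variables are responsible. Feng et al. (2024) gave this question a meaning that needs no causal graph. Let $q(x)$ and $\mu(x)$ be the risks of the outcome in the source and target domains. A subset $s$ receives full value in their decomposition when

$$\mu(X)=g\big(q(X),X_s\big)\quad\text{almost surely, for some function } g. \tag{1}$$

As an example, suppose a readmission model is moved to a hospital that follows up patients differently according to their kidney function. If (1) holds with $X_s$ equal to kidney function, the source risk only needs to be revised with respect to that variable. If (1) fails, every such revision leaves some of the shift uncorrected. The team would like to find out which case it is in. The answer is most useful if it takes far fewer target labels than training a new model.

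The difficulty is that (1) conditions on the unknown function $q$. In moderate dimension, the error of the best estimate of $q$ is much larger than the violations one hopes to detect. The map $g$ is also unknown, and can have almost as many arguments as $\mu$.

This work finds the minimax rate for testing (1) at every level of smoothness. With $n$ observations from each domain, the smallest detectable violation is as follows. Logarithmic factors are omitted in the two middle rows.

| Smoothness | Separation rate | Cost of checking an explanation |
|---|---|---|
| $\beta<1$ | no power | impossible |
| $\beta=1$ | $n^{-1/(2+m)}$ | same as relearning the risk |
| $1<\beta\le\beta_m^*$ | $n^{-\beta^2/(2\beta+m)}$ | intermediate |
| $\beta>\beta_m^*$ | $n^{-2\beta/(4\beta+m)}$ | same as detecting a shift |

The threshold is

$$\beta_m^*=\frac{4-m+\sqrt{m^2+24m+16}}{8}\in(1,2).$$

Two derivatives therefore remove the cost of not knowing $q$ and $g$, however large $m$ is. Our test never estimates $g$. It estimates a deformation of the target risk for which (1) holds exactly with the *estimated* source risk in place of the true one.

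## 2. Prior work

**Explaining performance gaps.** Cai et al. (2023) split a gap into covariate and outcome terms, and Zhang et al. (2023) attribute it to mechanisms of a known causal graph. Feng et al. (2024) introduced the partial outcome shifts in (1). Their confidence intervals (CIs) concern a binned estimand and assume that the binned source risk has mean squared error $o_p(n^{-1})$. Singh et al. (2025) point out that these CIs degenerate when an explanation is exact. They propose tests, again with a binned risk, and prove asymptotic validity and consistency. We treat the unbinned hypothesis and find the optimal separation.

**Generated regressors.** Conditioning on an estimated regression function is studied by Mammen et al. (2012), Hahn and Ridder (2013), and Escanciano and Pérez-Izquierdo (2023). Our first-order correction is the one familiar from this literature. Wu et al. (2026) debias regressions on an estimated covariate and leave lower bounds open. The closest test is that of Lapenta (2022), whose null includes a one-sample form of (1). It assumes a smooth link, first-stage rates faster than $n^{-1/4}$, and smoothness that grows with the dimension. We need none of these assumptions.

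**Minimax testing.** The rate $n^{-2\beta/(4\beta+m)}$ is the classical one for testing whether a regression function equals a known function (Ingster and Suslina, 2003). When the conditioning variable is observed, conditional independence is untestable without assumptions (Shah and Peters, 2020), and Neykov et al. (2021) give rates under smoothness. Hypothesis (1) is a conditional independence statement given an unobserved variable.

**Techniques.** We truncate a product of multiscale expansions along a hyperbola, as Robins et al. (2008) do for higher-order influence functions. Our lower bound uses the smoothing of lattices by Poisson summation (cf. Micciancio and Regev, 2007). It also uses an erasure argument in the spirit of information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

To our knowledge, the rate for (1), the test attaining it, and both smoothness thresholds are new.

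## 3. A framework for verifying explanations

We observe independent samples of $n_d$ IID pairs $(X,Y)\in\mathcal X\times\{0,1\}$ from the source ($d=0$) and the target ($d=1$), where $\mathcal X=[0,1]^m$. The covariate densities are $p_0,p_1$, and the risks are $q(x)=\mathbb E_0[Y\mid X=x]$ and $\mu(x)=\mathbb E_1[Y\mid X=x]$. All four functions are unknown.

Let $k=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. Thus $\beta=1$ means Lipschitz. Let $\mathcal H=\{f:\|f\|_\beta\le L\}$. The model $\mathcal P$ consists of all $P=(p_0,p_1,q,\mu)$ whose components lie in $\mathcal H$ and satisfy $p_0,p_1\ge1/L$.

### 3.1 Exact explanations

Fix $s\subset\{1,\dots,m\}$, including in it any baseline variables. The variables outside $s$ are called *free*. The unexplained shift $\rho_s\ge0$ is defined by

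$$\rho_s^2=\mathbb E_1\Big[\big(\mu(X)-\mathbb E_1[Y\mid q(X),X_s]\big)^2\Big]=\inf_g\,\mathbb E_1\Big[\big(\mu(X)-g(q(X),X_s)\big)^2\Big],$$

where $g$ ranges over all Borel functions. Hypothesis (1) says that $\rho_s=0$. Under 0–1 loss and for $\mu\neq q$, the value function of Feng et al. (2024) is

$$v_{\mathtt Y}(s)=1-\rho_s^2\big/\mathbb E_1[(\mu-q)^2].$$

Their variable attributions $\phi_{\mathtt Y,j}$ are its Shapley values.

A test is *valid* if it rejects with probability at most $\alpha$ at every $P\in\mathcal P$ with $\rho_s=0$. A valid test cannot have power against every alternative. For instance, the constant risk $q=1/2$ is the uniform limit of $1/2+t(\mu-1/2)$ as $t\downarrow0$, and (1) holds for each $t>0$. We therefore ask for power when the source risk has no critical points in the free variables.

**Condition 3.1 ($s$-regularity).** On every axis-parallel cube of side $\kappa$ in $\mathcal X$, there are a free variable $j$ and a sign $\sigma$ such that

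$$\sigma\{q(x+te_j)-q(x)\}\ge\kappa t\quad\text{whenever } t>0 \text{ and both points lie in the cube.}\tag{2}$$

The variable and sign may change from cube to cube. For $\beta>1$, the condition holds for some $\kappa$ whenever the gradient of $q$ in the free variables is bounded away from zero. It is used only for power, never for validity. With a single free variable it forces $\rho_s=0$, so we consider $|s|\le m-2$.

The *minimax separation* $\rho^*$ is the infimum of the numbers $\rho$ for which some valid test rejects with probability at least $1-\alpha$ at every $P\in\mathcal P$ with $s$-regular $q$ and $\rho_s\ge\rho$.

### 3.2 The cost of verification

Throughout, $L\ge3$, $0<\kappa\le1/32$ and $0<\alpha<1/2$ are fixed. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(m,\beta,L,\kappa,\alpha)$.

**Theorem 3.2.** *Let $|s|\le m-2$.*

*(a) If $\beta\ge1$ and $n_0\ge n_1\ge C$, then*

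$$n_1^{-\frac{2\beta}{4\beta+m}}+\frac{n_0^{-\frac{\beta^2}{2\beta+m}}}{(\log n_0)^{C}}\ \lesssim\ \rho^*\ \lesssim\ n_1^{-\frac{2\beta}{4\beta+m}}+\Big(\frac{\log n_0}{n_0}\Big)^{\frac{\beta^2}{2\beta+m}}.$$

*In particular, $\rho^*\asymp n_1^{-2\beta/(4\beta+m)}$ whenever $\beta>\beta_m^*$.*

*(b) If $0<\beta<1$, then for all sample sizes, every valid test rejects with probability at most $\alpha$ at every $P\in\mathcal P$. Moreover, a CI for a variable's attribution $\phi_{\mathtt Y,j}$ that has coverage $1-\alpha$ at all $P\in\mathcal P$ with $\mu\ne q$ contains zero with probability at least $1-\alpha$ at every such $P$.*

Part (a) separates the roles of the two samples. Checking an explanation at tolerance $\rho$ takes of order $\rho^{-2-m/(2\beta)}$ target labels, whereas learning $\mu$ to that accuracy takes $\rho^{-2-m/\beta}$. Beyond $n_0\ge n_1$, the source sample must be large enough to learn $q$ to accuracy $\rho^{1/\beta}$. Up to logarithms, this is both necessary and sufficient.

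The theorem also applies to a randomized trial, with the control arm as source and the treated arm as target. For $s=\emptyset$, hypothesis (1) then says that the treatment effect depends on the covariates only through baseline risk, as in risk-based effect modeling (Kent et al., 2020).

## 4. Estimation and Inference

In this section $\beta\ge1$. Proofs are in the Appendix. Define

$$\tau=\max\Big\{n_1^{-\frac2{4\beta+m}},\Big(\frac{\log n_0}{n_0}\Big)^{\frac\beta{2\beta+m}}\Big\},\qquad h_0=\tau^{1/(\beta\wedge2)},\qquad h_1=\tau^{1/2}.$$

The upper bound in Theorem 3.2 is of order $\tau^\beta$. For $n_0\ge n_1\ge C$,

$$h_0^\beta\le\tau\le h_0\le h_1,\qquad n_1^{-1}\le\tau^{2\beta+m/2},\qquad n_dh_d^{2\beta+m}\ge\log n_d\quad(d=0,1).\tag{3}$$

The last inequality follows from the definition of $\tau$ when $d=0$ and $\beta\le2$, and from $h_d\ge n_d^{-1/(4\beta+m)}$ otherwise.

### 4.1 Straightening the target risk

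**Charts.** Let $\kappa_1=1/\lceil2/\kappa\rceil$. The *charts* are the overlapping cubes of side $2\kappa_1$ in $\mathcal X$ with corners in $\kappa_1\mathbb Z^m$. An *orientation* $o$ assigns a free variable $j$ and a sign $\sigma$ to each chart. A function *has orientation $o$* if it satisfies (2) on each chart with the assigned $(j,\sigma)$. The number of orientations is a constant, and every $s$-regular function has at least one.

Given $o$, a *fiber* is a maximal segment of a chart parallel to its direction $e_j$, and $\partial$ is the derivative in that direction. Let $\Omega_\lambda$ be the disjoint union of the charts after removing length $\lambda$ from both ends of every fiber. It carries Lebesgue measure.

**Pilot estimates.** Split the source sample into five folds and the target sample into three, as evenly as possible. The first folds give estimates $\bar q,\hat\mu,\hat p_0,\hat p_1\in\mathcal H$, with $\hat p_d\ge1/L$, such that

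$$\|\bar q-q\|_\infty+\|\hat p_0-p_0\|_\infty\le C_0h_0^\beta,\qquad\|\hat\mu-\mu\|_\infty+\|\hat p_1-p_1\|_\infty\le C_0h_1^\beta\tag{4}$$

with probability at least $1-\alpha/2$ (Appendix A.1).

For each orientation $o$, choose $\hat q\in\mathcal H$ that has orientation $o$ and satisfies $\|\hat q-\bar q\|_\infty\le C_0h_0^\beta$. Discard $o$ if there is no such function. For a retained $o$, put

$$\eta=q-\hat q,\qquad\xi=\mu-\hat\mu,\qquad\lambda=2C_0\tau/\kappa.$$

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega_\lambda)$. Let $\Pi$ be the orthogonal projection onto functions of $(\hat q(x),x_s)$. Given the pilots, $\Pi$ is a known operator.

**The straightened risk.** For $x\in\Omega_\lambda$, let $Tx$ be the first point of the untrimmed fiber through $x$ at which $q(Tx)=\hat q(x)$. Define

$$F(x)=\mu(Tx).$$

The map $T$ leaves $x_s$ unchanged. Under (1), therefore, $F=g(\hat q,x_s)$ almost everywhere, whatever $g$ is. The following lemma makes this quantitative and gives a converse.

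**Lemma 4.1.** *On the event (4), $T$ is well defined, $|Tx-x|\le\|\eta\|_\infty/\kappa$, and*

$$\|(I-\Pi)F\|\lesssim\rho_s.$$

*If $q$ also has orientation $o$, then $\rho_s\lesssim\|(I-\Pi)F\|+\tau^\beta$.*

### 4.2 An optimal test

For $\beta>1$, let $\hat\gamma=\partial\hat\mu/\partial\hat q$. We show in Appendix A.3 that, uniformly on $\Omega_\lambda$,

$$F=\hat\mu+\xi-\hat\gamma\eta-\zeta\eta+O(\tau^\beta),\qquad\zeta=\frac{\partial\xi-\hat\gamma\,\partial\eta}{\partial\hat q}.\tag{5}$$

The product $\zeta\eta$ can be much larger than $\tau^\beta$, so it must be estimated along with the linear terms.

**Estimation.** For $a\in(0,1]$, divide $\mathcal X$ into $\lceil1/a\rceil^m$ congruent cubical cells. Let $\mathcal K_a$ be the $L^2$ projection onto piecewise polynomials of degree at most $k$. Let $\mathcal D_a=\partial\mathcal K_a$, with the derivative taken within cells. For either kernel $\mathcal G$, define

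$$\widehat{\mathcal G}\eta(x)=\mathbb P_{0,n}\Big[\mathcal G(x,X)\frac{Y-\hat q(X)}{\hat p_0(X)}\Big],\qquad\widehat{\mathcal G}\xi(x)=\mathbb P_{1,n}\Big[\mathcal G(x,X)\frac{Y-\hat\mu(X)}{\hat p_1(X)}\Big],$$

where $\mathbb P_{d,n}$ averages over one held-out fold of domain $d$. Use the scales

$$b_l=2^{-l}h_0,\qquad a_l=\omega^l\tau,\qquad\omega=4^{(m+2)/(m+4)},\qquad0\le l\le l^*,$$

where $l^*$ is the last index with $b_l\ge\tau$. Note that $a_l\le4^{l^*}\tau\le h_0^2/\tau\le1$. Put

$$U_l=\frac{\widehat{\mathcal D}_{a_l}\xi-\hat\gamma\,\widehat{\mathcal D}_{a_l}\eta}{\partial\hat q},\qquad V_0=\widehat{\mathcal K}_{b_0}\eta,\qquad V_l=\widehat{\mathcal K}_{b_l}\eta-\widehat{\mathcal K}_{b_{l-1}}\eta\quad(l\ge1),$$

and

$$\hat F=\hat\mu+\widehat{\mathcal K}_\tau\xi-\hat\gamma\,\widehat{\mathcal K}_\tau\eta-\sum_{l=0}^{l^*}U_lV_l.\tag{6}$$

The $V_l$ use one source fold. All other terms use a second source fold and one target fold. Finer components of $\eta$ are thus paired with coarser estimates of $\zeta$. For $\beta=1$, simply take $\hat F=\hat\mu+\widehat{\mathcal K}_\tau\xi$.

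The remaining folds give a second copy $\hat F'$, independent of $\hat F$ given the pilots. Define

$$S_o=\big\langle(I-\Pi)\hat F,\hat F'\big\rangle,\qquad\hat\rho_s=\max_o\sqrt{S_o\vee0},$$

with $\hat\rho_s=0$ if every orientation was discarded.

**Inference.** The statistic recovers $\rho_s$ up to a constant factor and an error of order $\tau^\beta$.

**Theorem 4.2.** *There is a constant $C_1$ such that, for $n_0\ge n_1\ge C$ and every $P\in\mathcal P$, the following hold together with probability at least $1-\alpha$:*

1. *$\hat\rho_s\le C_1(\rho_s+\tau^\beta)$;*
2. *if $q$ is $s$-regular, $\rho_s\le C_1(\hat\rho_s+\tau^\beta)$.*

Rejecting when $\hat\rho_s>C_1\tau^\beta$ is therefore valid. It has power $1-\alpha$ against $s$-regular alternatives with $\rho_s>C_1(C_1+1)\tau^\beta$. This proves the upper bound in Theorem 3.2(a).

For $s$-regular $q$, the two inequalities also give a CI for $\rho_s$ that stays valid at $\rho_s=0$, where its length is of order $\tau^\beta$. Running the test at level $\alpha2^{-m}$ for every subset gives a simultaneous confidence set of explanations. With probability $1-\alpha$, it contains every exact explanation and excludes every $s$ for which $q$ is $s$-regular and $\rho_s\ge C\tau^\beta$.

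### 4.3 Lower bounds

**Theorem 4.3.** *Let $|s|\le m-2$ and $n_0\ge n_1\ge C$. Let $\rho$ be either*

$$c\,n_1^{-2\beta/(4\beta+m)}\qquad\text{or}\qquad c\,n_0^{-\beta^2/(2\beta+m)}(\log n_0)^{-3(\beta+2^m)}.$$

*There are two priors on $\mathcal P$, supported on $\{\rho_s=0\}$ and $\{\rho_s\ge\rho\}$, whose induced laws of the data are at total variation distance less than $1-2\alpha$. Under both priors, the covariates are uniform and $q$ is $s$-regular.*

This gives the lower bound in Theorem 3.2(a). The first bound is the classical one.

For the second, the source risk is U-shaped in one variable, so patients at the two ends can have the same risk. The target risk oscillates as a function of $q$, with a period slightly below the accuracy $\delta$ to which $q$ can be learned. Smoothness permits an amplitude of about $\delta^\beta$, which is the source of the exponent $\beta^2$. The oscillations at the two ends are in phase under the null and out of phase under the alternative. We prove that the two samples together cannot reveal the phase.

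## 5. Discussion

With two derivatives, a variable-level explanation of an outcome shift can be checked with the same order of labels needed to detect the shift, even when neither risk can be learned accurately. Below $\beta_m^*$, uncertainty about the source risk has a polynomial cost, but additional source data alone can pay it.

The results have the following limits.

- The second term of the rate is determined only up to logarithms.
- The test uses known $(\beta,L,\kappa)$ and large constants. It establishes the rate, and we have not tuned it for practice.
- The covariates are continuous, and their densities are as smooth as the risks.
- Theorem 3.2(b) uses discontinuous maps $g$. The definition of $v_{\mathtt Y}$ allows these, so a theory for $\beta<1$ must restrict $g$ or $q$ further.
- The second lower bound uses disconnected level sets. We do not know the rate below $\beta_m^*$ when all level sets are connected.

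## Appendix A. Proofs

Sections A.1–A.3 prove the upper bound, Sections A.4–A.5 prove Theorem 4.3, and Section A.6 proves Theorem 3.2(b).

### A.1 Projections and pilot estimates

The kernels of $\mathcal K_a$ and $\mathcal D_a$ vanish unless their arguments share a cell. They are bounded by $Ca^{-m}$ and $Ca^{-m-1}$, respectively. Since $\mathcal K_a$ reproduces Taylor polynomials,

$$\|\mathcal K_af-f\|_\infty\lesssim a^\beta\|f\|_\beta,\qquad\|\mathcal D_af-\partial f\|_\infty\lesssim a^{\beta-1}\|f\|_\beta,\tag{7}$$

where the second bound is for $\beta>1$. It implies

$$\|\partial f\|_\infty\lesssim a^{\beta-1}\|f\|_\beta+a^{-1}\|f\|_\infty.\tag{8}$$

To obtain (4), estimate $p_0$ and $qp_0$ by the empirical means of $\mathcal K_{h_0}(x,X)$ and $\mathcal K_{h_0}(x,X)Y$. Apply Bernstein's inequality to the polynomial coefficients and take a union bound over cells. With probability at least $1-\alpha/4$, the sup-norm errors are

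$$\lesssim h_0^\beta+\sqrt{\frac{\log n_0}{n_0h_0^m}}+\frac{\log n_0}{n_0h_0^m}\lesssim h_0^\beta,$$

by (3). The ratio of the two estimates, with the denominator truncated below at $1/L$, estimates $q$ at the same rate. Replacing each estimate by a nearest member of its class in sup norm at most doubles the error. The target is treated in the same way with $h_1$.

### A.2 Proof of Lemma 4.1

Define

$$r(\lambda)=\inf_g\|\mu-g(q,x_s)\|_{L^2(\Omega_\lambda)}.$$

The charts cover $\mathcal X$ with bounded overlap, and $1/L\le p_1\le L$. Hence $r(0)\asymp\rho_s$. We first show that a violation cannot be confined to the trimmed ends of the fibers.

**Lemma A.1.** *If $q$ has orientation $o$ and $0<\lambda\le c$, then $r(0)\lesssim r(\lambda)+\lambda^\beta$.*

*Proof.* Conditional expectations given $(q,x_s)$ are computed separately on each slice $\{x_s=u\}$. It is therefore enough to prove the squared inequality on one slice, with constants independent of $u$.

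Index the fibers in the slice by $w$, which ranges over a space of bounded measure. Parametrize fiber $w$ by the value $t$ of $q$. By (2), $t$ ranges over an interval $I_w$ of length at least $c_1=2\kappa\kappa_1$, and the volume element is comparable to $dt\,dw$. The restriction $\mu_w(t)$ of $\mu$ to the fiber has bounded $\beta$-Hölder norm. This follows from the inverse function theorem when $\beta>1$, and directly from (2) when $\beta=1$.

Put $\delta=L\lambda$. The trimmed fiber covers the set $I'_w$ of points of $I_w$ at distance at least $\delta$ from its ends. Let $g(t)$ be the best approximation to $\mu$ on the trimmed slice, extended so that it takes values in $[0,1]$.

Fix $J=[t_0,t_0+\delta)$ with $t_0\in\delta\mathbb Z$. Let $J^\pm=J\pm2\delta$ and $J^*=[t_0-2\delta,t_0+3\delta]$. Among the fibers with $I_w\cap J\ne\emptyset$, define

$$\mathcal W^+=\{w:\max I_w\ge t_0+4\delta\},\qquad\mathcal W^-=\{w:\min I_w\le t_0-3\delta\}.$$

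If $8\delta\le c_1$, each such fiber belongs to at least one of these sets. Also $w\in\mathcal W^\pm$ implies $J^\pm\subset I'_w$.

Let $G^\pm$ be the $L^2(J^\pm)$ projection of $g$ onto polynomials of degree at most $k$. Let $G_w$ be the degree-$k$ Taylor polynomial of $\mu_w$ at a point of $I_w\cap J$, so that $|\mu_w-G_w|\lesssim\delta^\beta$ on $J^*\cap I_w$. For $w\in\mathcal W^\pm$, equivalence of norms on polynomials gives

$$\|G_w-G^\pm\|^2_{L^2(J^*)}\lesssim\|G_w-G^\pm\|^2_{L^2(J^\pm)}\le\|G_w-g\|^2_{L^2(J^\pm)}\lesssim\Delta_w,\tag{9}$$

where $\Delta_w=\|\mu_w-g\|^2_{L^2(J^*\cap I'_w)}+\delta^{2\beta+1}$. We claim that one of $G^\pm$, call it $G_J$, satisfies

$$\int\|\mu_w-G_J\|^2_{L^2(J\cap I_w)}\,dw\lesssim\int\Delta_w\,dw.\tag{10}$$

If one of $\mathcal W^\pm$ contains the other, this follows from (9).

Otherwise, a fiber in $\mathcal W^+\setminus\mathcal W^-$ reaches the level $t_0+c_1/2$, and a fiber in $\mathcal W^-\setminus\mathcal W^+$ reaches $t_0-c_1/2$. Contract these two points slightly toward the center of the slice, by a fixed factor, and apply the intermediate value theorem on the segment joining them. This gives a point with $q=t_0$ whose distance from the boundary of the slice is at least a constant. Because the charts overlap, this point also lies a constant distance inside some chart, in the free coordinates.

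For small $\delta$, all fibers of that chart passing through a small fixed ball around the point belong to $\mathcal W^+\cap\mathcal W^-$. The measure of this intersection is therefore bounded below. Averaging (9) over it gives $\|G^+-G^-\|^2_{L^2(J^*)}\lesssim\int\Delta_w\,dw$. Together with (9), this proves (10) with $G_J=G^+$.

Finally, approximate $\mu$ on the whole slice by the function of $q$ that equals $G_J$ on each $J$. Sum (10) over the $O(1/\delta)$ intervals meeting $[0,1]$. The intervals $J^*$ have bounded overlap, so the squared error is at most a constant times the trimmed squared error plus $\delta^{2\beta}$. ∎

*Proof of Lemma 4.1.* We have $\|\eta\|_\infty\le2C_0h_0^\beta\le\kappa\lambda$. For $x\in\Omega_\lambda$, the values of $\hat q$ at the two ends of its fiber lie on opposite sides of $\hat q(x)$, each at distance at least $\kappa\lambda$. Hence $q$ takes the value $\hat q(x)$ on the fiber, and $T$ is well defined. Moreover,

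$$\kappa|Tx-x|\le|\hat q(Tx)-\hat q(x)|=|\eta(Tx)|.$$

For $x,x'$ on the same fiber,

$$\kappa|x-x'|\le|\hat q(x)-\hat q(x')|=|q(Tx)-q(Tx')|\le L|Tx-Tx'|.$$

Thus $T$ has a Lipschitz inverse on each fiber. It carries Lebesgue measure on $\Omega_\lambda$ to a measure on $\Omega_0$ with density at most $L/\kappa$. For every $g$,

$$F-g(\hat q,x_s)=\{\mu-g(q,x_s)\}\circ T.$$

Taking the infimum over $g$ gives $\|(I-\Pi)F\|\lesssim r(0)\lesssim\rho_s$.

If $q$ has orientation $o$, the same computation with $q$ and $\hat q$ exchanged shows that $T$ is $(L/\kappa)$-Lipschitz on fibers. It moves points by at most $\lambda$, so its image contains $\Omega_{2\lambda}$. Changing variables gives $r(2\lambda)\lesssim\|(I-\Pi)F\|$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 4.2

Condition on pilots satisfying (4), and fix a retained orientation. Suppose first that $\beta>1$.

**Expansion.** By (4) and (8) with $a=h_1$,

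$$\|\partial\eta\|_\infty+\|\partial\xi\|_\infty\lesssim h_1^{\beta-1}.$$

In particular, $|\partial q|\ge\kappa/2$ on each chart when $n_1$ is large. Write $Tx=x+te_j$. Then $|t|\lesssim h_0^\beta$, so $|t|^{\beta\wedge2}\lesssim\tau^\beta$. Taylor's theorem gives

$$-\eta=t\,\partial q+O(\tau^\beta),\qquad F=\mu+t\,\partial\mu+O(\tau^\beta).$$

Hence $F=\mu-\eta\,\partial\mu/\partial q+O(\tau^\beta)$. Next,

$$\frac{\partial\mu}{\partial q}=\hat\gamma+\frac{\partial\xi-\hat\gamma\,\partial\eta}{\partial q}=\hat\gamma+\zeta+O\big(h_1^{2(\beta-1)}\big).$$

Since $h_1^2=\tau$ and $|\eta|\lesssim\tau$, this proves (5).

**Bias.** Let $\tilde\eta=\eta p_0/\hat p_0$ and $\tilde\xi=\xi p_1/\hat p_1$. These functions have bounded $\beta$-Hölder norms, and $\mathbb E\widehat{\mathcal G}\eta=\mathcal G\tilde\eta$ and $\mathbb E\widehat{\mathcal G}\xi=\mathcal G\tilde\xi$. By (4), and by (8) with $a=\tau$,

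$$\|\tilde\eta-\eta\|_\infty+\|\tilde\xi-\xi\|_\infty\lesssim h_1^{2\beta}=\tau^\beta,\qquad\|\partial(\tilde\eta-\eta)\|_\infty+\|\partial(\tilde\xi-\xi)\|_\infty\lesssim\tau^{\beta-1}.$$

By (7), the linear terms in (6) have bias $O(\tau^\beta)$. The means $u_l=\mathbb EU_l$ and $v_l=\mathbb EV_l$ satisfy

$$\|u_l-\zeta\|_\infty\lesssim a_l^{\beta-1},\qquad\|v_l\|_\infty\lesssim b_l^\beta,\qquad\Big\|\sum_lv_l-\eta\Big\|_\infty\lesssim\tau^\beta.$$

For $v_0$ we used $\|\eta\|_\infty\lesssim h_0^\beta$. Since $U_l$ and $V_l$ are independent and $\zeta$ is bounded,

$$\Big\|\mathbb E\sum_lU_lV_l-\zeta\eta\Big\|_\infty\lesssim\tau^\beta+\sum_{l=0}^{l^*}(\omega/4)^{l(\beta-1)}\,(4^l\tau)^{\beta-1}b_l^\beta.$$

The sequence $(4^l\tau)^{\beta-1}b_l^\beta$ is geometric. It is at most $\tau^\beta$ at $l=0$, because $h_0^\beta\le\tau$. It is at most $(2\tau)^\beta$ at $l=l^*$, because $4^{l^*}\tau\le1$. So it is $O(\tau^\beta)$ throughout. Since $\omega<4$, we conclude that

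$$\|\mathbb E\hat F-F\|_\infty\lesssim\tau^\beta.\tag{11}$$

**Variance.** For a random element $Z$ of $L^2(\Omega_\lambda)$ with covariance operator $\Sigma_Z$, let $\mathsf N(Z)=\|\Sigma_Z\|_{\rm HS}^{1/2}$. This is the Schatten 4-norm of the operator $f\mapsto\langle Z-\mathbb EZ,f\rangle$ into square-integrable random variables. It therefore satisfies the triangle inequality, whatever the dependence between summands.

The covariance of $\widehat{\mathcal K}_a\eta$ is dominated, as a positive operator, by a second-moment kernel. That kernel is $O(n_0^{-1}a^{-m})$ when its arguments share a cell and zero otherwise. For $\widehat{\mathcal D}_a\eta$ there is an additional factor $a^{-2}$. The same bounds hold for $\xi$ with $n_1$. Using $n_0^{-1}\le n_1^{-1}\le\tau^{2\beta+m/2}$, we get, for either $\eta$ or $\xi$,

$$\mathsf N(\widehat{\mathcal K}_a\,\cdot)^2\lesssim\tau^{2\beta}(\tau/a)^{m/2},\qquad\mathsf N(\widehat{\mathcal D}_a\,\cdot)^2\lesssim\tau^{2\beta-2}(\tau/a)^{(m+4)/2}.$$

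The linear terms in (6) thus have $\mathsf N\lesssim\tau^\beta$. Since $\omega^{(m+4)/2}=2^{m+2}$,

$$\mathsf N(U_l)^2\lesssim\tau^{2\beta-2}2^{-l(m+2)},\qquad\mathsf N(V_l)^2\lesssim\tau^{2\beta}(\tau/b_l)^{m/2}.$$

By (3),

$$\sup_x\mathbb EV_l(x)^2\lesssim b_l^{2\beta}+\frac1{n_0b_l^m}\lesssim h_0^{2\beta}2^{lm}\le\tau^22^{lm}.$$

By independence, the covariance kernel of $U_lV_l$ is

$$\Sigma_{U_l}(x,x')\,\mathbb E[V_l(x)V_l(x')]+u_l(x)u_l(x')\,\Sigma_{V_l}(x,x').$$

The Hilbert–Schmidt norm is the $L^2$ norm of the kernel, and $u_l$ is bounded. Hence

$$\mathsf N(U_lV_l)^2\lesssim\tau^{2\beta}\big\{4^{-l}+(\tau/b_l)^{m/2}\big\}.$$

Taking square roots and summing the two geometric series gives

$$\mathsf N(\hat F)\lesssim\tau^\beta.\tag{12}$$

When $\beta=1$, Lemma 4.1 gives $F=\mu+O(\tau)$. The bounds above for the single term $\widehat{\mathcal K}_\tau\xi$ then give (11) and (12).

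**Conclusion.** The copies $\hat F$ and $\hat F'$ are independent, have the same mean, and both satisfy (12). Let $f=(I-\Pi)\mathbb E\hat F$. Then $\mathbb ES_o=\|f\|^2$. Since $I-\Pi$ is an orthogonal projection,

$$\operatorname{Var}(S_o)\le\langle(\Sigma_{\hat F}+\Sigma_{\hat F'})f,f\rangle+\|\Sigma_{\hat F}\|_{\rm HS}\|\Sigma_{\hat F'}\|_{\rm HS}\lesssim\tau^{2\beta}\|f\|^2+\tau^{4\beta}.$$

Apply Chebyshev's inequality, a union bound over orientations, and (11). With conditional probability at least $1-\alpha/2$,

$$\Big|\sqrt{S_o\vee0}-\|(I-\Pi)F\|\Big|\lesssim\tau^\beta\quad\text{for every retained }o.$$

The first part of Lemma 4.1 now gives statement 1. If $q$ is $s$-regular, it has some orientation $o$. This orientation is retained, because $q$ itself is a candidate for $\hat q$. The second part of Lemma 4.1 gives statement 2. ∎

### A.4 Theorem 4.3: the target term

Relabel the variables so that $1,2\notin s$, and take $p_0=p_1=1$. Let $q=1/4+x_1/2$ under both priors. Under the null, let $\mu=1/2$.

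Choose a smooth $\phi$, compactly supported in $(0,1)^m$, with $\int\phi^2=1$ and $\int\phi\,dx_2\equiv0$. Let $h=1/\lceil n_1^{2/(4\beta+m)}\rceil$. Under the alternative, let

$$\mu(x)=\tfrac12+c_0h^\beta\sum_{i\in\{0,\dots,h^{-1}-1\}^m}\sigma_i\,\phi(x/h-i),$$

with independent uniform signs $\sigma_i$. For small $c_0$, this is a risk function in $\mathcal H$. The perturbation is orthogonal to every function that does not depend on $x_2$, so $\rho_s=c_0h^\beta$.

The source sample has the same law under both priors. For the target sample, with an independent copy $\sigma'$ of the signs, the chi-square divergence satisfies

$$1+\chi^2=\mathbb E\Big(1+4c_0^2h^{2\beta+m}\sum_i\sigma_i\sigma_i'\Big)^{n_1}\le\exp\big(8c_0^4n_1^2h^{4\beta+m}\big)\le e^{8c_0^4}.$$

Taking $c_0$ small proves the claim. ∎

### A.5 Theorem 4.3: the source term

Again let $1,2\notin s$ and $p_0=p_1=1$. Write $n=n_0$. We give the statistician, in each domain, a Poisson sample of mean size $2n$. Both samples contain at least $n$ points with probability tending to one. It therefore suffices to show that the total variation distance in this experiment tends to zero.

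**The priors.** For a small constant $c_0\le1$ to be chosen, set

$$h=\frac1{\lceil n^{1/(2\beta+m)}\rceil},\quad A=c_0h^\beta,\quad K=\lceil2\log n\rceil,\quad M=K^3,\quad B=(A/M)^\beta M^{-2^m}.$$

Then $nh^mA^2\le c_0^2$, and $B$ has the order claimed for $\rho$. Constants $C$ below do not depend on $c_0$.

Let $f$ be the convolution of a smooth density supported in $[-1/2,1/2]$ with $K$ uniform densities on $[-1/(2K),1/(2K)]$. It is smooth and supported in $[-1,1]$. Placing one derivative on each of $j$ uniform factors gives

$$\|f^{(j)}\|_1\le(2K)^j\qquad(j\le K).\tag{13}$$

Choose a smooth $\psi\ge0$ supported in $(-1,1)$ whose integer translates sum to one. For *nodes* $i\in\{0,\dots,h^{-1}\}^m$, let $\psi_i(x)=\prod_j\psi(x_j/h-i_j)$. Then $\sum_i\psi_i=1$ on $\mathcal X$. On each grid cell of side $h$, only the $2^m$ functions belonging to its corners are nonzero. Draw $\vartheta_i$ independently from $f$, and put

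$$q=q^\circ+\eta,\qquad q^\circ(x)=\tfrac14+\tfrac{x_1}{16}+(x_2-\tfrac12)^2,\qquad\eta=A\sum_i\vartheta_i\psi_i.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $3/8$ and $1$ above $1/2$. The null ($+$) and alternative ($-$) target risks are $1/2+\nu^\pm$, where

$$\nu^+=B\,\chi(q)\cos(Mq/A),\qquad\nu^-=\operatorname{sign}(x_2-\tfrac12)\,\nu^+.$$

We have $\|q^\circ\|_\beta\le2$, $\|\eta\|_\beta\le Cc_0$ and $|\partial_1\eta|\le Cc_0$. For small $c_0$, therefore, $q\in\mathcal H$ and $1/32\le\partial_1q\le1/8$. So $q$ is $s$-regular.

The map $t\mapsto B\chi(t)\cos(Mt/A)$ has $\beta$-Hölder norm at most $CB(M/A)^\beta\to0$. Because $\beta\ge1$, its composition $\nu^+$ with $q$ also has norm tending to zero. The same holds for $\nu^-$, since $\nu^+$ vanishes on $|x_2-1/2|\le1/5$ for large $n$. Both priors are thus supported on $\mathcal P$.

**Separation.** Under the null, the target risk is a function of $q$, so $\rho_s=0$.

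Under the alternative, take a line in the $x_1$ direction with $x_2\le0.01$, and pair it with its mirror image under $x_2\mapsto1-x_2$. The two lines share $x_s$. For large $n$, $q$ covers $[0.51,0.55]$ on both. At a common level $t$ in this interval, their target risks are $1/2\mp B\cos(Mt/A)$. Any single value $g(t,x_s)$ has total squared error at least $2B^2\cos^2(Mt/A)$ at these two points. Changing variables from $x_1$ to $t$ gives

$$\rho_s^2\gtrsim B^2\int_{0.51}^{0.55}\cos^2(Mt/A)\,dt\gtrsim B^2.$$

**Likelihood ratios.** In $\nu^\pm$, replace $\chi(q^\circ+\eta)$ by its Taylor polynomial $\sum_{j\le j_0}\chi^{(j)}(q^\circ)\eta^j/j!$. Choose $j_0=j_0(\beta,m)$ so that the error is $O(n^{-2})$. This changes the law of the data by $O(1/n)$ in total variation, so we work with the modified $\nu^\pm$ from now on. They vanish on $|x_2-1/2|<1/4$.

Let $Q$ be the law of the data when the risks are $q^\circ$ and $1/2$. For $\mathbf u=(\eta,\nu)$, the likelihood ratio of the observations in a union of cells $G$ is

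$$\Lambda_{\mathbf u}=\prod_{\text{source points in }G}\Big(1+\frac{\eta(X)\{Y-q^\circ(X)\}}{q^\circ(X)\{1-q^\circ(X)\}}\Big)\prod_{\text{target points in }G}\big(1+4\nu(X)(Y-\tfrac12)\big).$$

The Poisson product formula gives, also for complex-valued $\mathbf u$ and $\mathbf u'$,

$$\mathbb E_Q\big[\Lambda_{\mathbf u}\overline{\Lambda_{\mathbf u'}}\big]=e^{\langle\mathbf u,\mathbf u'\rangle_G},\qquad\langle\mathbf u,\mathbf u'\rangle_G=2n\int_G\Big(\frac{\eta\,\overline{\eta'}}{q^\circ(1-q^\circ)}+4\nu\,\overline{\nu'}\Big).\tag{14}$$

Write $P^\pm_{G,\vartheta}$ for the law of the observations in $G$ given $\vartheta$, and $P_G^\pm$ for its mixture over $\vartheta$. Two cells are *adjacent* if they share a node. The number of connected sets of $j$ cells containing a given cell is at most $\Gamma^j$, where $\Gamma=9^m$, as one sees by walking around a spanning tree. Put $\varepsilon=1/(e\Gamma)$.

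**Step 1: each cell has a large component that is free of the parameters.** We show that, for small $c_0$, each cell $E$ has a probability measure $R_E$ with

$$P^\pm_{E,\vartheta}\ge(1-\varepsilon)R_E\quad\text{for all }\vartheta\text{ and both signs.}\tag{15}$$

On $E$, the pair $\mathbf u$ depends on $2^m$ coordinates of $\vartheta$. For a subset $I$ of them, possibly empty, let $\partial^I$ differentiate once in each member of $I$. Then

$$|\partial^I\eta|\le A,\qquad|\partial^I\nu^\pm|\le CBM^{2^m}\le CA.$$

All inner products $\langle\partial^I\mathbf u,\partial^{I'}\mathbf u\rangle_E$ are therefore at most $Cc_0^2$ in absolute value. By (14),

$$\mathbb E_Q[(\Lambda_\vartheta-1)(\Lambda_{\vartheta'}-1)]=e^{\langle\mathbf u_\vartheta,\mathbf u_{\vartheta'}\rangle_E}-1.$$

Applying $\partial^I$ in both arguments gives $\mathbb E_Q|\partial^I(\Lambda_\vartheta-1)|^2\le Cc_0^2$. Differentiation under the expectation is allowed because Poisson counts have all exponential moments.

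Any smooth function $\Phi$ on $[-1,1]^{2^m}$ satisfies $\sup|\Phi|\le\sum_I\int|\partial^I\Phi|$, by iterating the one-dimensional inequality. Hence

$$\mathbb E_Q\sup_{\vartheta,\pm}|\Lambda^\pm_\vartheta-1|\le Cc_0\le\varepsilon$$

for small $c_0$. The measure with density $\inf_{\vartheta,\pm}\Lambda^\pm_\vartheta$ with respect to $Q$ has mass at least $1-\varepsilon$. Normalizing it gives (15).

**Step 2: small groups of cells do not reveal the phase.** We show that if $G$ is contained in a connected set of at most $K$ cells, then

$$\|P_G^+-P_G^-\|_1\le8(C/K)^K.\tag{16}$$

Since $Kh\to0$, either $G\subset\{x_2>1/4\}$ or $G\subset\{x_2<1/2\}$. In the first case the two laws coincide. In the second, the alternative is the null with $\pi$ added to the argument of the cosine.

Let $\mathcal I$ be the set of nodes of $G$, so $|\mathcal I|\le2^mK$. Write $\vartheta_{\mathcal I}=\vartheta'+z\mathbf 1$, where $z$ is one fixed coordinate and $\vartheta'$ vanishes in that coordinate. This change of variables has Jacobian one. Because the $\psi_i$ sum to one, $\eta=\eta'+Az$ on $G$, where $\eta'$ depends only on $\vartheta'$. The cosine becomes

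$$\cos\big(M(q^\circ+\eta')/A+Mz\big).$$

Let $\Lambda(\vartheta',z,\varphi)$ be the null likelihood ratio with this term $Mz$ replaced by a separate real variable $\varphi$. It is a polynomial in $z$ and is $2\pi$-periodic in $\varphi$. Define

$$H(\vartheta',z,\varphi)=f^{\otimes\mathcal I}(\vartheta'+z\mathbf 1)\,\Lambda(\vartheta',z,\varphi).$$

The densities of $P_G^+$ and $P_G^-$ with respect to $Q$ are $\iint H(\vartheta',z,Mz+\varphi_0)\,dz\,d\vartheta'$, with $\varphi_0=0$ and $\varphi_0=\pi$. Suppressing $\vartheta'$, periodicity gives

$$\int H(z,Mz+\varphi_0)\,dz=\frac1{2\pi}\int_0^{2\pi}\frac{2\pi}M\sum_{j\in\mathbb Z}H\Big(\frac{\varphi-\varphi_0+2\pi j}M,\varphi\Big)\,d\varphi.$$

By Poisson summation and $K$ integrations by parts, the Riemann sum inside differs from $\int H(z,\varphi)\,dz$ by at most

$$\sum_{j\ne0}(M|j|)^{-K}\int|\partial_z^KH(z,\varphi)|\,dz\le4M^{-K}\int|\partial_z^KH(z,\varphi)|\,dz.$$

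The integral $\int H(z,\varphi)\,dz$ does not depend on $\varphi_0$. Therefore

$$\|P_G^+-P_G^-\|_1\le8M^{-K}\sup_\varphi\iint\mathbb E_Q|\partial_z^KH|\,dz\,d\vartheta'.\tag{17}$$

By (13), the $j$th $z$-derivative of $f^{\otimes\mathcal I}(\vartheta'+z\mathbf 1)$ has $L^1$ norm at most $(2K|\mathcal I|)^j$ for $j\le K$.

Take $(\vartheta',z)$ in the support of this density, and a complex $z'$ with $|z'-z|=1$. At $z'$ we have $|\eta|\le2A$ and $|\nu|\le CA$, because the argument of the cosine stays real. By (14), $\mathbb E_Q|\Lambda(\vartheta',z',\varphi)|\le e^{CK}$. Cauchy's formula then gives

$$\mathbb E_Q|\partial_z^j\Lambda|\le j!\,e^{CK}\le K^je^{CK}\qquad(j\le K).$$

By Leibniz's rule, the double integral in (17) is at most $e^{CK}(K+2K|\mathcal I|)^K\le(CK^2)^K$. Since $M=K^3$, this proves (16).

**Step 3: from small groups to the whole sample.** By (15),

$$P^\pm_{E,\vartheta}=(1-\varepsilon)R_E+\varepsilon S^\pm_{E,\vartheta}$$

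for probability measures $S^\pm_{E,\vartheta}$. The data can therefore be generated as follows. Declare each cell *open* with probability $\varepsilon$, independently of the other cells and of $\vartheta$. Draw the data of an open cell from $S^\pm_{E,\vartheta}$ and those of any other cell from $R_E$.

Reveal the set of open cells. This can only increase the total variation distance, and the set has the same law under both hypotheses. Call its connected components *clusters*. Distinct clusters have disjoint sets of nodes. Given the open set, the mixture law is thus a product over clusters and over the remaining cells, and the latter factors are the same under both hypotheses.

The factor belonging to a cluster $G$ is

$$\mathbb E_\vartheta\bigotimes_{E\in G}S^\pm_{E,\vartheta}=\varepsilon^{-|G|}\sum_{G'\subset G}(\varepsilon-1)^{|G\setminus G'|}\;P^\pm_{G'}\otimes\bigotimes_{E\in G\setminus G'}R_E.$$

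If $|G|\le K$, then (16) shows that its two versions differ by at most $8(2/\varepsilon)^{|G|}(C/K)^K$ in $L^1$. A given connected set $G$ is entirely open with probability $\varepsilon^{|G|}$.

There are at most $n$ cells for large $n$. The probability that some cluster has more than $K$ cells is therefore at most $n(\Gamma\varepsilon)^K=ne^{-K}$. Off this event, use subadditivity of total variation over product measures and sum over the possible clusters. The distance between the two mixtures is at most

$$ne^{-K}+8n\sum_{j=1}^K(2\Gamma)^j(C/K)^K.$$

Both terms tend to zero because $K=\lceil2\log n\rceil$. ∎

### A.6 Proof of Theorem 3.2(b)

Let $\beta<1$, and let $\mathcal Q=\{q\in\mathcal H:0\le q\le1\}$. This is a complete metric space under the sup norm. For $\epsilon>0$, let $\mathcal U_\epsilon$ be the set of $q\in\mathcal Q$ for which some continuous $G:\mathbb R\to\mathcal X$ satisfies

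$$\int_{\mathcal X}|x-G(q(x))|\,dx<\epsilon.$$

This set is open. We show that it is dense.

Smooth functions with $\|q\|_\beta<L$ and values in $(0,1)$ are dense in $\mathcal Q$. To see this, extend a given function by projection onto $\mathcal X$, mollify it, and shrink it toward $1/2$. Fix such a smooth $q$ and a number $\delta\in(0,1)$.

Let $S_N:[0,1]\to[0,1]$ equal $i/N$ on $[i/N,(i+1-\delta)/N]$ for $0\le i<N$, equal $1$ at $1$, and be linear in between. Choose a linear function $\ell_N$, with coefficients at most $1/N$ in absolute value, such that $q+\ell_N$ takes distinct values at the points of the grid $N^{-1}\mathbb Z^m\cap\mathcal X$. Put

$$q_N(x)=(q+\ell_N)\big(S_N(x_1),\dots,S_N(x_m)\big).$$

As $N\to\infty$, the difference $q_N-q$ tends to zero uniformly and its Lipschitz constant stays bounded. Since $\beta<1$, it follows that $\|q_N-q\|_\beta\to0$. Hence $q_N\in\mathcal Q$ for large $N$.

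Let $G$ be a continuous map sending each grid value of $q+\ell_N$ to its grid point. Then

$$\int|x-G(q_N(x))|\,dx\le\sqrt m\,(N^{-1}+m\delta).$$

Taking $\delta$ small and then $N$ large proves that $\mathcal U_\epsilon$ is dense.

By Baire's theorem, $\mathcal U=\bigcap_j\mathcal U_{1/j}$ is dense in $\mathcal Q$. For $q'\in\mathcal U$, the vector $X$ is an $L^1$ limit of functions of $q'(X)$, so it is almost surely a Borel function of $q'(X)$. With source risk $q'$, therefore, $\rho_s=0$ for every $s$, $\mu$ and $p_1$. If $\mu\ne q'$, then $v_{\mathtt Y}\equiv1$ and every variable's attribution is zero.

Given $P\in\mathcal P$, replace its source risk $q$ by some $q'\in\mathcal U$. This changes the law of the data by at most $n_0\|q-q'\|_\infty$ in total variation, which can be made arbitrarily small. At the modified distribution, a valid test rejects with probability at most $\alpha$. If $\mu\ne q$, then also $\mu\ne q'$ for $q'$ close to $q$, and a valid CI for an attribution contains zero with probability at least $1-\alpha$. Letting $q'\to q$ gives both conclusions at $P$. ∎
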